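# SHARP HÖLDER SEMINORMALITY OF LINEAR CONTROL SYSTEMS WITH BOUNDED CONTROLS AND POLYHEDRAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inclusion $\dot x\in Ax+U$ in $\mathbb R^n$ on a fixed time interval, with a constant matrix $A$, a finite union of polytopes $U$, and polyhedral endpoint constraints. With no constraint qualification, every feasible system of this kind satisfies a Hölder error bound in $W^{1,1}$, uniformly in the right-hand side of the constraints. The best exponent valid for the whole class is the reciprocal of the largest product of positive integers with sum $n$, about $3^{-n/3}$. For linear objectives and any preference given by a pointed convex cone, including the lexicographic one, the solution set is Hölder continuous with the same exponent. For one fixed pair of endpoints the best general exponent is $2^{-\lfloor n/2\rfloor}$. For convex $U$ we characterize seminormality, the bound with exponent $1$, and show that it follows from any exponent above $1/2$.

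**Key words.** multiobjective optimal control, seminormality, error bound, preference, lexicographic order, differential inclusions

**AMS subject classifications.** 49K40, 49N05, 90C29, 90C31

## 1. Introduction.

We study the feasible arcs and the solutions of the multiobjective control problem

$$\text{(P)}\qquad\begin{aligned}&\min f(x(0),x(T)),\\&(x(0),x(T))\in S,\\&\dot x(t)\in F(x(t))\quad\text{a.e. }t\in[0,T],\end{aligned}$$

in which the values of $f:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ are compared by a preference $\prec$.

In [2], Bellaassali and Jourani extended the necessary conditions of Zhu [21] to sub-Lipschitzian inclusions and regular preferences. Their proof depends on whether the constraint system is *seminormal* at the solution [12]. This means that the $W^{1,1}$ distance to the feasible set is locally bounded by a multiple of the residual

$$h(x)=\operatorname{dist}((x(0),x(T)),S)+\int_0^T\operatorname{dist}(\dot x(t),F(x(t)))\,dt.\tag{1}$$

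If it is, the constraints can be penalized exactly. If it is not, the proof produces an abnormal multiplier, and the conclusion involves neither $f$ nor $\prec$.

For polyhedral systems in finite dimensions the second case never occurs, by the theorems of Hoffman [10] and Robinson [15]. This suggests a question: *what remains of seminormality when $F$ and $S$ are polyhedral and no constraint qualification is assumed?*

We answer it for $F(x)=Ax+U$, where $U$ is a finite union of polytopes and $S$ is a convex polyhedron. The class contains every $F$ with convex polyhedral graph and nonempty compact values, as well as nonconvex inclusions. Seminormality may fail, but a Hölder form of it always holds, with a constant independent of the right-hand side, as in Hoffman's lemma. We determine the best general exponent. It is $1/n$ for one input and about $3^{-n/3}$ when the number of inputs is unrestricted. For linear $f$, the same exponent governs the solution set of (P) under every preference given by a pointed convex cone. This includes the lexicographic order, which is not regular in the sense of [2]. We also find the best exponent for fixed endpoints and, for convex $U$, decide exactly when seminormality holds.

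Several earlier results are related. In [18], Samet proved that a nonatomic vector measure is an open map onto its range. For a two-point set $U$ and fixed endpoints, this is the qualitative form of our first estimate. Veliov [20] and Colombo and Nguyen [4] quantified the strict convexity of reachable sets under general position assumptions.

In [14], Quincampoix and Veliov obtained Hölder regularity of the optimality system for linear dynamics, with an exponent given by a controllability index. Domínguez Corella and Veliov [6] treated control-affine systems. These works allow more general coefficients and costs than ours. They have a free terminal state, however, and their assumptions force bang-bang controls. Here singular arcs, nonunique solutions, and abnormal endpoint constraints are all allowed. We know of no earlier Hölder bound in this generality.

Our proofs use two established ideas. One is the sign-preserving decomposition behind the proximity theorems of Cook, Gerards, Schrijver, and Tardos [5]. The other is facial reduction [3], whose control counterpart goes back to Olech [13] and which Sturm [19] used for matrix inequalities. Our examples imitate the chains of inequalities familiar from [19]. The main new step is the uniform estimate in section 4 for decompositions over a continuum of directions.

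Section 2 collects notation and lemmas. Section 3 states the results and gives the examples that prove their sharpness. The proofs occupy sections 4 and 5, and two auxiliary facts are checked in the appendix.

## 2. Background.

An *arc* is an element of $W^{1,1}([0,T],\mathbb R^n)$, with the norm $\|x\|=|x(0)|+\int_0^T|\dot x|\,dt$. We put $\gamma x=(x(0),x(T))$. A polytope is the convex hull of a nonempty finite set. The transpose of $A$ is $A^*$, and ri denotes the relative interior. The letter $c$ denotes positive constants that may change from line to line.

Throughout, $A$ is a constant $n\times n$ matrix, $U\subset\mathbb R^n$ is a nonempty finite union of polytopes, and

$$S=S_\sigma=\{e\in\mathbb R^{2n}:Ce\le\sigma\},\qquad\sigma\in\mathbb R^l.$$

We write $G=G_\sigma$ for the set of arcs satisfying

$$\dot x(t)\in Ax(t)+U\ \text{ a.e.},\qquad\gamma x\in S_\sigma.\tag{2}$$

The corresponding residual and problem are denoted by $h_\sigma$ and $(\mathrm P_\sigma)$.

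The *control* of an arc $x$ is $u=\dot x-Ax$, and $x$ is a *trajectory* if $u(t)\in U$ a.e. We have

$$x(T)=e^{AT}x(0)+Eu,\qquad Eu=\int_0^Te^{A(T-t)}u(t)\,dt,$$

and $|x(0)|+\|u\|_1$ is an equivalent norm on $W^{1,1}$. Projecting the control of an arc $x$ measurably onto $U$ gives a trajectory $x_1$ with

$$\|x_1-x\|+\operatorname{dist}(\gamma x_1,S)\le c\,h(x),\tag{3}$$

where $c$ depends only on $A$ and $T$.

The first lemma is a form of the classical sublevel set estimate.

**Lemma 2.1.** *Let $J$ be a compact interval, $d\ge1$ an integer, and $\eta,M>0$. There is $c>0$ with the following property. If $\phi\in C^d(J)$ satisfies*

$$\max_{0\le r\le d}|\phi^{(r)}(t)|\le M,\qquad\max_{0\le r<d}|\phi^{(r)}(t)|\ge\eta\qquad\forall t\in J,$$

*then $\int_J\mu|\phi|\ge c\,(\int_J\mu)^d$ for every measurable $\mu:J\to[0,1]$.*

*Proof.* Assume $\int_J\mu>0$. Divide $J$ into a fixed number of intervals of length at most $\eta/(2M)$. On one of them, $J'$, we have $\delta:=\int_{J'}\mu\ge c\int_J\mu$. For some $r<d$, the inequality $|\phi^{(r)}|\ge\eta/2$ holds throughout $J'$.

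Put $b=(2/\delta)\int_{J'}\mu|\phi|$. By Chebyshev's inequality, the compact set $\{t\in J':|\phi(t)|\le b\}$ has measure at least $\delta/2$. If $r=0$, this gives $b\ge\eta/2$. If $r\ge1$, the set contains $r+1$ points at mutual distances at least $\delta/(2r)$. The divided difference of $\phi$ at these points gives

$$\frac{\eta}{2\,r!}\le(r+1)\,b\,(2r/\delta)^r.$$

In both cases $\int_J\mu|\phi|\ge c\delta^{r+1}$. Since $\delta$ is bounded and $r+1\le d$, the lemma follows. ∎

The next lemma, proved in the appendix, reduces our estimates to the case of convex $U$.

**Lemma 2.2.** *There is $c>0$, depending only on $A,U,T$, with the following property. For every trajectory $x$ for $U$ and every trajectory $\tilde x$ for $\operatorname{co}U$, there is a trajectory $x'$ for $U$ with*

$$\gamma x'=\gamma\tilde x,\qquad\|x'-x\|\le c\|\tilde x-x\|.$$

We also need lexicographic separation (cf. [9]).

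**Lemma 2.3.** *For every convex cone $Q\subset\mathbb R^m$ containing $0$, there is a linear map $M$ into some $\mathbb R^j$ such that $My\ge_{\rm lex}0$ on $Q$ and $Q\cap\ker M$ is a linear subspace.*

*Proof.* If $Q$ is a subspace, take $M=0$. Otherwise $0\notin\operatorname{ri}Q$, so some linear form $w$ is nonnegative and not identically zero on $Q$. Take $w$ as the first row of $M$ and continue with $Q\cap\ker w$, whose dimension is smaller. ∎

Finally, we recall two classical results.

**Theorem 2.1.** (a) (See [10].) *There is $c$, depending only on $C$, such that $\operatorname{dist}(e,S_\sigma)\le c|(Ce-\sigma)^+|$ for all $e$ whenever $S_\sigma\ne\emptyset$.*

(b) (See [16, Theorem 20.2].) *Let $R$ be a nonempty convex set and $S$ a nonempty convex polyhedron with $S\cap\operatorname{ri}R=\emptyset$. Then some hyperplane that does not contain $R$ separates $R$ from $S$.*

## 3. The main results.

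**Definition 3.1.** *Let $0<\theta\le1$. System* (2) *is seminormal of order $\theta$ at $z\in G$ if there is $\alpha>0$ such that $\operatorname{dist}(x,G)\le\alpha h(x)^\theta$ for all arcs $x$ near $z$.*

For $\theta=1$ this is seminormality as in [2]. The distance there is taken to the intersection of $G$ with a ball about $z$, which makes no difference for $x$ near $z$.

Fix an integer $k$ with $1\le k\le n$ and $\dim\operatorname{co}U\le k$. Set

$$\kappa=\kappa(n,k)=\max\{d_1\cdots d_s:\ s\le k,\ d_i\in\{1,2,\dots\},\ d_1+\dots+d_s\le n\}$$

and $\omega(r)=r+r^{1/\kappa}$. Then $\kappa(n,1)=n$. For $n\ge2$, the number $\kappa(n,n)$ equals $3^{n/3}$, $4\cdot3^{(n-4)/3}$, or $2\cdot3^{(n-2)/3}$, according as $n\equiv0,1,2\pmod 3$.

**Theorem 3.1.** *There is $\alpha>0$, depending only on $A,U,C,T$, such that*

$$\operatorname{dist}(x,G_\sigma)\le\alpha\,\omega(h_\sigma(x))\tag{4}$$

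*for every arc $x$ and every $\sigma$ with $G_\sigma\ne\emptyset$. In particular,* (2) *is seminormal of order $1/\kappa(n,k)$ at every feasible arc. For each $n$ and $k$, no larger order is valid for all such systems.*

Now let $K\subset\mathbb R^m$ be a convex cone with $K\cap(-K)=\{0\}$, not necessarily closed. Let $r\prec r'$ mean that $r-r'\in K\setminus\{0\}$. The Pareto, weak Pareto, and lexicographic preferences have this form. An arc $z\in G_\sigma$ *solves* $(\mathrm P_\sigma)$ if no $x\in G_\sigma$ satisfies $f(\gamma x)\prec f(\gamma z)$.

**Theorem 3.2.** *Let $f$ be linear and let $\prec$ be as above. If $z$ solves $(\mathrm P_\sigma)$ and $G_{\sigma'}\ne\emptyset$, then $(\mathrm P_{\sigma'})$ has a solution $z'$ with*

$$\|z'-z\|\le\alpha\,\omega(|\sigma'-\sigma|).$$

*The constant $\alpha$ depends only on $A,U,C,T$, and not on $m$, $f$, or $K$. For each $n$ and $k$, the exponent $1/\kappa$ cannot be increased in general, even if $m=1$.*

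Fixed endpoints lead to a different exponent.

**Theorem 3.3.** *Let $S$ be a single point, let $G\ne\emptyset$, and put $\theta=2^{-\lfloor n/2\rfloor}$. There is $\alpha>0$, which may depend on this point, such that*

$$\operatorname{dist}(x,G)\le\alpha\,(h(x)+h(x)^\theta)$$

*for every arc $x$. For each $n\ge2$, no larger exponent is valid for all such systems. If $\alpha$ must be independent of the point, the best general exponent is $1/\kappa(n,n)$.*

For the last theorem, let $U$ be convex and $z\in G$. An *abnormal multiplier* is an arc $p$, possibly zero, such that

$$\dot p=-A^*p,\qquad(p(0),-p(T))\in N(S;\gamma z),\qquad\dot z(t)-Az(t)\in U_p(t)\ \text{ a.e.}$$

Here $N$ is the normal cone, and $U_p(t)$ is the face of $U$ on which $\langle p(t),\cdot\rangle$ is maximal. These are the conditions of [2, Theorem 3.1] with $\lambda=0$. Let $U_*(t)$ be the intersection of the faces $U_p(t)$ over all abnormal multipliers.

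**Theorem 3.4.** *Let $U$ be a polytope and $z\in G$. The following are equivalent:*

(i) *System* (2) *is seminormal at $z$.*

(ii) *System* (2) *is seminormal of some order $\theta>1/2$ at $z$.*

(iii) *The face $U_*(t)$ is the same for every $t\in[0,T]$.*

*If these conditions hold at one feasible arc, they hold at all feasible arcs.*

*Remark* 3.1. A multivalued mapping on $\mathbb R^n$ with convex graph and nonempty compact values has the form $Ax+F(0)$; see the appendix. Thus the theorems cover all such mappings with polyhedral graph.

The first two examples prove all the sharpness assertions.

*Example* 1 (Theorems 3.1 and 3.2). Choose $d_1,\dots,d_s$ with $s\le k$, sum $n$, and product $\kappa$. On $[0,1]$ consider $s$ chains of integrators,

$$\dot x_{i,1}=u_i\in[0,1],\qquad\dot x_{i,j}=x_{i,j-1}\quad(2\le j\le d_i),$$

with the constraints

$$x(0)=0,\qquad x_{1,d_1}(1)=\varepsilon,\qquad x_{i,d_i}(1)=x_{i-1,1}(1)\quad(2\le i\le s).$$

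Here $x_{i,j}(1)=\int_0^1(1-t)^{j-1}u_i\,dt/(j-1)!$. For $\varepsilon=0$ the constraints force $u_1=0$, then $u_2=0$, and so on. Hence $G=\{0\}$.

Given a small $\delta_s>0$, define $\delta_{i-1}=\delta_i^{d_i}/d_i!$ and let $u_i$ be the indicator of $[1-\delta_i,1]$. The resulting arc is feasible for $\varepsilon=\delta_0=c\delta_s^\kappa$. Its residual for $\varepsilon=0$ is $O(\delta_s^\kappa)$, while its norm is at least $\delta_s$. This proves sharpness in Theorem 3.1.

For the objective $-x_{s,1}(1)$, every solution with $\varepsilon=\delta_0$ has norm at least $\delta_s$. This proves sharpness in Theorem 3.2.

*Example* 2 (Theorem 3.3). Let all $d_i\ge2$, let $T=2$, and put $\tau=1-t$. Make two changes in the preceding dynamics: take $\dot x_{i,1}=u_i+v_i$ with $u_i,v_i\in[0,1]$, and add $u_{i-1}$ to $\dot x_{i,d_i}$, where $u_0=0$. For $x(0)=0$, a fixed linear isomorphism takes $x(2)$ to the numbers

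$$\int_0^2\frac{\tau^r}{r!}(u_i+v_i)\,dt\quad(0\le r\le d_i-2),\qquad\int_0^2\Big[\frac{\tau^{d_i-1}}{(d_i-1)!}(u_i+v_i)+u_{i-1}\Big]dt.\tag{5}$$

Let $L_r$ be the Legendre polynomial of degree $r$, so that $|L_r|\le1$ on $[-1,1]$. For small $\delta_i>0$, put $\pi_i(\tau)=L_{d_i-1}(\tau/\delta_i)$. Let $z$ be the trajectory for which $u_i=v_i$ is the indicator of $\{\pi_i>0\}$, and take $S=\{\gamma z\}$. These controls are the only maximizers of $\int\pi_i(u_i+v_i)$. Induction on $i$ in (5) therefore gives $G=\{z\}$.

On $\{|\tau|\le\delta_i\}$, increase $u_i$ by $\max(-\pi_i,0)$ and decrease $v_i$ by $\max(\pi_i,0)$. Call the new trajectory $x$. The sum $u_i+v_i$ changes by $-\pi_i$ on this interval. By orthogonality, its moments of order less than $d_i-1$ are unchanged. Its last moment in (5) decreases by $c_i\delta_i^{d_i}$, and $\int u_i$ increases by $c_i'\delta_i$. Here $c_i,c_i'>0$ depend only on $d_i$.

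Choose $c'_{i-1}\delta_{i-1}=c_i\delta_i^{d_i}$ for $i\ge2$. Then only the first block misses its target, and

$$h(x)=O(\delta_s^{d_1\cdots d_s}),\qquad\|x-z\|\ge c\delta_s.$$

Taking $d_1\cdots d_s=\kappa(n,n)$ proves sharpness for uniform constants.

If all $d_i=2$, then $\{\pi_i>0\}=\{\tau>0\}$, so $z$ and $S$ do not depend on $\delta_s$. The order at this fixed endpoint is then at most $2^{-s}$, in dimension $2s$. In odd dimension, add a constant coordinate.

*Example* 3 (the role of every instant in (iii)). On $[0,1]$ take $\dot x_1\in[0,1]$, $\dot x_2=x_1$, $x(0)=0$, and $x_2(1)=0$. The abnormal multipliers are the nonnegative multiples of $(t-1,-1)$. The face $U_*(t)$ changes only at $t=1$, and the system is not seminormal. Adding the redundant constraint $x_1(1)=0$ creates the multiplier $(-1,0)$ and makes the system seminormal.

*Example* 4 (limits of the class). In the first system of Example 3, replace $\dot x_1\in[0,1]$ by $\dot x_1\ge0$. Controls of fixed small mass concentrating at $t=1$ have residuals tending to zero, but they stay away from $G=\{0\}$. Thus boundedness of $U$ cannot be dropped.

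Nor can linear dynamics be replaced by piecewise linear ones. For $\dot x_1\in[-1,1]$, $\dot x_2=|x_1|$, and $x(0)=x(1)=0$, rapid sawtooth functions $x_1$ of fixed small slope exclude every order $\theta>0$.

In linear programming, the trade-offs at a Pareto solution are bounded [11]. Theorem 3.1 gives the following dynamic counterpart.

**Corollary 3.1.** *Let $f$ be linear and $K=\mathbb R^m_-$. There is $\alpha>0$ such that, for every $\sigma$, every solution $z$ of $(\mathrm P_\sigma)$, and every $x\in G_\sigma$,*

$$|f(\gamma x)-f(\gamma z)|\le\alpha\,\omega\big(|(f(\gamma x)-f(\gamma z))^+|\big).$$

*Proof.* Append the inequalities $f(e)\le f(\gamma z)$ to $Ce\le\sigma$. Every feasible arc of the new system has objective value $f(\gamma z)$. The new matrix does not depend on $z$ or $\sigma$, so Theorems 2.1(a) and 3.1 give the result. ∎

## 4. Proof of Theorems 3.1 and 3.2.

Both theorems follow from an exchange property.

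**Proposition 4.1.** *Let $U$ be a polytope. There is $\alpha>0$, depending only on $A,U,C,T$, such that for all $\sigma,\sigma'$, all $x\in G_\sigma$, and all $x'\in G_{\sigma'}$, some arc $\xi$ satisfies*

$$x+\xi\in G_{\sigma'},\qquad x'-\xi\in G_\sigma,\qquad\|\xi\|\le\alpha\,\omega(|\sigma'-\sigma|).$$

**Part 1** (proof of Proposition 4.1).

*Step* 1 (*a minimal decomposition*). Put $y=\sigma'-\sigma$. Let $u,u'$ be the controls of $x,x'$, and let $\eta=\sigma-C\gamma x$ and $\eta'=\sigma'-C\gamma x'$ be their nonnegative slacks. For an arc $\xi$ with control $v$ and for $\zeta\in\mathbb R^l$, write

$$C\gamma\xi+\zeta=B_0(\xi(0),\zeta)+B_1Ev,$$

where the matrices $B_0,B_1$ depend only on $A,C,T$.

Let $a_j$ be the vertices of $U$. Write $u=\sum\lambda_ja_j$ and $u'=\sum\lambda'_ja_j$ as measurable convex combinations. We introduce finitely many indices, of two kinds.

- A *static* index $i$ labels a signed coordinate vector $e_i$ of $\mathbb R^{n+l}$. Put
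$$g_i(t)=B_0e_i,\qquad\bar\mu_i(t)=T^{-1}\langle(x'(0)-x(0),\eta'-\eta),e_i\rangle^+.$$
- A *dynamic* index is a pair $i=(j,j')$. Put
$$b_i=a_{j'}-a_j,\qquad g_i(t)=B_1e^{A(T-t)}b_i,\qquad\bar\mu_i=\lambda_j\lambda'_{j'}\le1.$$

A measurable family $\mu$ with $0\le\mu\le\bar\mu$ defines $\xi$ and $\zeta$ by

$$(\xi(0),\zeta)=\sum_{i\ \rm static}\Big(\int\mu_i\Big)e_i,\qquad v=\sum_{i\ \rm dynamic}\mu_ib_i.$$

Then $C\gamma\xi+\zeta=\sum_i\int\mu_ig_i$. Each coordinate of $\eta+\zeta$ lies between the corresponding coordinates of $\eta$ and $\eta'$, so $\eta+\zeta\ge0$. Moreover,

$$u+v=\sum_{j,j'}\big[(\bar\mu_{jj'}-\mu_{jj'})a_j+\mu_{jj'}a_{j'}\big]\in U.$$

The family $\bar\mu$ gives $\xi=x'-x$ and satisfies

$$\sum_i\int\mu_ig_i=y.\tag{6}$$

For any $\mu$ between $0$ and $\bar\mu$ that satisfies (6), the preceding observations show that $x+\xi\in G_{\sigma'}$. Applied to $\bar\mu-\mu$, they show that $x'-\xi\in G_\sigma$.

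By weak* compactness, choose such a $\mu$ minimizing $\sum_i\delta_i$, where $\delta_i=\int\mu_i$. Minimality gives

$$0\le\nu\le\mu,\quad\sum_i\int\nu_ig_i=0\quad\Longrightarrow\quad\nu=0.\tag{7}$$

Since $\|\xi\|\le c\sum_i\delta_i$, it remains to bound the masses $\delta_i$.

The dynamic masses are at most $T$. By (7), the convex hull of the static vectors $g_i$ with $\delta_i>0$ does not contain $0$. There are finitely many such hulls, so

$$\sum_{i\ \rm static}\delta_i\le c\Big|\sum_{i\ \rm static}\delta_ig_i\Big|\le c(1+|y|).$$

This settles the case $|y|\ge1$. From now on, $|y|\le1$ and $\mu\ne0$.

*Step* 2 (*a lower estimate*). Discard the indices of zero mass and number the others so that

$$\delta_1\ge\dots\ge\delta_N>\delta_{N+1}:=0.$$

Only finitely many ordered lists of indices can occur. We may therefore let the constants depend on the list.

Let $V_j$ be the smallest $A$-invariant subspace containing $b_i$ for all dynamic $i\le j$, with $V_0=\{0\}$. Define

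$$d_j=\max(1,\dim V_j-\dim V_{j-1}),\qquad W_j=\operatorname{span}\{g_i(t):i\le j,\ t\in[0,T]\}.$$

The vectors $b_j$ for which $V_j\ne V_{j-1}$ are linearly independent and parallel to $U$. There are at most $k$ of them, and the corresponding $d_j$ have sum at most $n$. Hence

$$d_1\cdots d_N\le\kappa.\tag{8}$$

We claim that, for every unit vector $q\in W_j$,

$$\sum_{i\le j}\int\mu_i|\langle q,g_i\rangle|\ \ge\ \rho_j:=c\min_{i\le j}\delta_i^{d_i},\tag{9}$$

with $c>0$ independent of $q$ and $\mu$.

Fix a unit vector $q_0\in W_j$. Let $i\le j$ be the first index for which $\phi=\langle q_0,g_i\rangle$ is not identically zero. If $i$ is static, the $i$th term in (9) is at least $c\delta_i$ for $q$ near $q_0$.

If $i$ is dynamic, then $B_1^*q_0$ annihilates $V_{i-1}$ but not $V_i$. The vectors $b_i,Ab_i,\dots,A^{d_i-1}b_i$ span $V_i$ modulo $V_{i-1}$, and so do their images under $e^{A(T-t)}$. Consequently,

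$$\max_{0\le r<d_i}|\phi^{(r)}(t)|>0\qquad\forall t\in[0,T].$$

A positive lower bound persists, uniformly in $t$, when $q_0$ is replaced by a nearby $q$. By Lemma 2.1, the $i$th term in (9) is then at least $c\delta_i^{d_i}$.

These neighborhoods and constants do not depend on $\mu$. A finite cover of the unit sphere of $W_j$ proves (9).

*Step* 3 (*use of minimality*). The left side of (9) is the support function of the compact convex set

$$Z_j=\Big\{\sum_{i\le j}\int\psi_i\mu_ig_i:\ \|\psi_i\|_\infty\le1\Big\}\subset W_j.$$

Thus $Z_j$ contains the ball of radius $\rho_j$ about $0$ in $W_j$. This is also true if $W_j=\{0\}$.

Put $y_j=\sum_{i\le j}\int\mu_ig_i$ and suppose that $|y_j|<\rho_j$. Then $y_j=\sum_{i\le j}\int\psi_i\mu_ig_i$ with all $\|\psi_i\|_\infty<1$. The family with $\nu_i=(1-\psi_i)\mu_i/2$ for $i\le j$, and $\nu_i=0$ otherwise, contradicts (7). Hence $\rho_j\le|y_j|$, and (6) yields

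$$\min_{i\le j}\delta_i^{d_i}\le c(|y|+\delta_{j+1}),\qquad j=1,\dots,N.\tag{10}$$

*Step* 4 (*iteration*). For $j=N$, inequality (10) provides an index $i_1$ with $\delta_{i_1}\le c|y|^{1/d_{i_1}}$. If $i_1>1$, apply (10) with $j=i_1-1$. Since $|y|\le1$, we obtain $i_2<i_1$ with

$$\delta_{i_2}\le c|y|^{1/(d_{i_1}d_{i_2})}.$$

After at most $N$ steps we reach the index $1$. No index is used twice, so (8) gives $\delta_1\le c|y|^{1/\kappa}$. The proposition follows.

**Part 2** (proof of Theorem 3.1). Given $x$, take $x_1$ as in (3) and put $\sigma_1=\sigma+(C\gamma x_1-\sigma)^+$. Then $x_1\in G_{\sigma_1}$ and $|\sigma_1-\sigma|\le c\,h_\sigma(x)$.

Apply Proposition 4.1, for $\operatorname{co}U$, to $x_1$ and any element of $G_\sigma$. It gives a trajectory $\tilde x$ for $\operatorname{co}U$ with

$$\gamma\tilde x\in S_\sigma,\qquad\|\tilde x-x_1\|\le c\,\omega(h_\sigma(x)).$$

Lemma 2.2, applied to $x_1$ and $\tilde x$, gives (4).

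**Part 3** (proof of Theorem 3.2). By Lemma 2.2, the sets $U$ and $\operatorname{co}U$ produce the same endpoint pairs, and it suffices to treat convex $U$.

*Step* 1 (*reduction to a lexicographic problem*). The set

$$D=\{\lambda f(\gamma x-\gamma z):\lambda\ge0,\ x\in G_\sigma\}$$

is a convex cone, and $D\cap K=\{0\}$ because $z$ is a solution. Apply Lemma 2.3 to $Q=D-K$ and put $g(x)=Mf(\gamma x)$. Since $D\subset Q$, the arc $z$ minimizes $g$ lexicographically on $G_\sigma$.

Let $r\in K$. Then $Mr\le_{\rm lex}0$. If $Mr=0$, then $-r$ belongs to the subspace $Q\cap\ker M$, so $r\in Q$. This gives $r'\in K$ with $r+r'\in D\cap K=\{0\}$, and pointedness implies $r=0$. Thus $Mr<_{\rm lex}0$ on $K\setminus\{0\}$. It follows that every lexicographic minimizer of $g$ on $G_{\sigma'}$ solves $(\mathrm P_{\sigma'})$.

*Step* 2 (*application of Proposition* 4.1). For $x'\in G_{\sigma'}$, let $\xi$ be the arc associated with $z$ and $x'$. Since $x'-\xi\in G_\sigma$, we have $g(z)\le_{\rm lex}g(x'-\xi)$. Hence

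$$z+\xi\in G_{\sigma'},\qquad g(z+\xi)\le_{\rm lex}g(x'),\qquad\|\xi\|\le\alpha\,\omega(|\sigma'-\sigma|).\tag{11}$$

The vectors $Eu$, for controls $u$ with values in $U$, form a compact set. Therefore $\gamma(G_{\sigma'})$ is closed. By (11), the minimization of $Mf$ on this set can be restricted to a compact subset. Minimizing the components in succession gives a lexicographic minimizer $x'$. For this $x'$, the arc $z'=z+\xi$ in (11) is the required solution. ∎

## 5. Proof of Theorems 3.3 and 3.4.

**Part 1** (proof of Theorem 3.3). By (3), an adjustment of the initial point, and Lemma 2.2, it suffices to consider a polytope $U$ and trajectories with the prescribed initial point. We prove the following assertion by induction on $\dim V$. The theorem is the case $V=\mathbb R^n$ and $U(t)=U$.

*Let $V$ be an $A$-invariant subspace. Let $U(t)$ be a piecewise constant face of $U$ with $U(t)-U(t)\subset V$ a.e., and let $\bar u$ be a measurable selection of $U(\cdot)$. There is $c$ such that, for every measurable selection $u$, some measurable selection $u'$ satisfies*

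$$Eu'=E\bar u,\qquad\|u'-u\|_1\le c\,\varepsilon^{2^{-\lfloor\dim V/2\rfloor}},\qquad\text{where }\varepsilon=|Eu-E\bar u|.$$

The numbers $\varepsilon$ are bounded, and the case $\varepsilon=0$ is trivial. This covers $V=\{0\}$.

*Step* 1 (*passage to a smaller face*). The vectors $Eu-E\bar u$ form a convex subset $R$ of $V$ that contains $0$. Suppose first that $R$ contains the closed ball of radius $\rho>0$ about $0$ in $V$. Choose a selection $u_1$ with $Eu_1-E\bar u=-\rho(Eu-E\bar u)/\varepsilon$. Then $u'=(\rho u+\varepsilon u_1)/(\rho+\varepsilon)$ gives a linear bound.

Otherwise some nonzero $q\in V$ is nonpositive on $R$. Put

$$\phi_b(t)=\langle q,e^{A(T-t)}b\rangle,\qquad V'=\{b\in V:\phi_b\equiv0\}.$$

The subspace $V'$ is $A$-invariant and has codimension $d\ge1$ in $V$. By the Cayley–Hamilton theorem on $V/V'$, each $\phi_b$ with $b\in V\setminus V'$ is a nonzero solution of a linear differential equation of order $d$. It has finitely many zeros, all of order at most $d-1$.

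Let $U'(t)$ be the face of $U(t)$ that maximizes $\langle q,e^{A(T-t)}\cdot\rangle$. Apart from finitely many instants, it is piecewise constant and satisfies $U'(t)-U'(t)\subset V'$. Since $q$ is nonpositive on $R$, we have $\bar u(t)\in U'(t)$ a.e.

Write $u(t)$ as a measurable convex combination of the vertices of $U(t)$. Transfer the weights of the vertices outside $U'(t)$ to one vertex of $U'(t)$. This gives a selection $\tilde u$ of $U'(\cdot)$ with

$$\tilde u-u=\sum_b\mu_bb,\qquad0\le\mu_b\le1,\qquad\phi_b>0\ \text{ wherever }\mu_b>0,$$

where $b$ ranges over the differences of vertices that belong to $V\setminus V'$. Since $E\tilde u-E\bar u\in V'$, we have

$$\Big|\sum_b\int\mu_b\phi_b^{(r)}\Big|=|\langle q,A^r(E\bar u-Eu)\rangle|\le c\varepsilon,\qquad0\le r\le d-1.\tag{12}$$

The case $r=0$ and Lemma 2.1 give $\|\tilde u-u\|_1\le c\varepsilon^{1/d}$.

*Step* 2 (*improvement for odd $d\ge3$*). Surround each zero of $\phi_b$ of order $d-1$ by a small relatively open interval on which $|\phi_b^{(d-1)}|\ge\eta>0$. Let $O_b$ be the union of these intervals. Because $d-1$ is even, Taylor's formula shows that $\phi_b$ and $\phi_b^{(d-1)}$ have the same sign on $O_b$, except at the zeros. Hence

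$$\mu_b\phi_b^{(d-1)}\ge\eta\mu_b\quad\text{on }O_b.$$

Outside $O_b$, Lemma 2.1 applies with $d-1$ in place of $d$. By (12) with $r=0$, the mass of $\mu_b$ there is at most $c\varepsilon^{1/(d-1)}$. Now (12) with $r=d-1$ gives

$$\eta\sum_b\int_{O_b}\mu_b\le c\varepsilon+c\varepsilon^{1/(d-1)}.$$

Thus $\|\tilde u-u\|_1\le c\varepsilon^{1/(d-1)}$.

*Step* 3 (*induction*). Since $2j\le2^j$ for integers $j\ge1$, Steps 1 and 2 show that, for every $d$,

$$\|\tilde u-u\|_1+|E\tilde u-E\bar u|\le c\,\varepsilon^{2^{-\lfloor d/2\rfloor}}.$$

Apply the induction hypothesis to $V'$, $U'(\cdot)$, and $\tilde u$. The assertion follows because

$$\lfloor d/2\rfloor+\lfloor\dim V'/2\rfloor\le\lfloor\dim V/2\rfloor.$$

The remaining statements of Theorem 3.3 follow from Example 2 and Theorem 3.1.

**Part 2** (proof of Theorem 3.4). The implication (i) ⇒ (ii) is immediate.

*Step* 1 (*multipliers as separating forms*). Let $R\subset\mathbb R^{2n}$ now denote the set of endpoint pairs of trajectories. Given a face $U_0$ of $U$, let $R_0$ be the corresponding set for controls in $U_0$. For a solution of $\dot p=-A^*p$, put

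$$\ell_p(x_0,x_1)=\langle p(T),x_1\rangle-\langle p(0),x_0\rangle.$$

Then $\ell_p(\gamma x)=\int\langle p,u\rangle$ for an arc $x$ with control $u$. The forms $\ell_p$ are exactly the linear forms that vanish on all pairs $(x_0,e^{AT}x_0)$. In particular, they include every linear form bounded above on $R_0$.

The arc $p$ is an abnormal multiplier if and only if $\sup_R\ell_p\le\inf_S\ell_p$. So the multipliers form a finite-dimensional convex cone independent of $z$. The last assertion of the theorem will therefore follow from the equivalence.

For multipliers $p,q$, the maximum of $\langle p(t)+q(t),\cdot\rangle$ on $U$ is the sum of the two maxima for almost every $t$, hence for every $t$. Thus $U_{p+q}(t)=U_p(t)\cap U_q(t)$. If $\bar p$ lies in the relative interior of the cone, then $\bar p-\varepsilon q$ is a multiplier for small $\varepsilon>0$. It follows that $U_*(t)=U_{\bar p}(t)$ for all $t$.

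*Step* 2 ((iii) ⇒ (i)). Let $U_0$ be the constant face $U_*(t)$. By compactness, there is $\eta>0$ such that

$$\langle\bar p(t),a_0-a\rangle\ge\eta\tag{13}$$

for all $t$, all $a_0\in U_0$, and all vertices $a$ of $U$ outside $U_0$.

We claim that $S$ meets $\operatorname{ri}R_0$. Otherwise, since $\gamma z\in S\cap R_0$, Theorem 2.1(b) gives $q$ with

$$\sup_{R_0}\ell_q\le\inf_S\ell_q,\qquad\ell_q\text{ nonconstant on }R_0.\tag{14}$$

By (13), $q+\lambda\bar p$ is a multiplier for large $\lambda$. Its maximizing face contains $U_0$, so $\langle q(t),\cdot\rangle$ is constant on $U_0$ for every $t$. This contradicts (14). Fix $e_0\in S$ and $\rho>0$ such that $R_0$ contains the closed ball of radius $\rho$ about $e_0$ in $\operatorname{aff}R_0$.

Let $\|x-z\|\le1$ and take $x_1$ as in (3). Then $\ell_{\bar p}(\gamma z)-\ell_{\bar p}(\gamma x_1)\le c\,h(x)$. By (13), the control of $x_1$ gives total weight at most $c\,h(x)$ to the vertices outside $U_0$. Transferring this weight produces a trajectory $x_2$ with control in $U_0$ and $\|x_2-x\|\le c\,h(x)$.

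We finish by a standard argument (cf. [1]). Theorem 2.1(a) gives $e\in S\cap\operatorname{aff}R_0$ with $\varepsilon:=|e-\gamma x_2|\le c\,h(x)$. If $\varepsilon=0$, then $x_2\in G$. Otherwise choose a trajectory $x_3$ with $\gamma x_3=e_0+\rho(e-\gamma x_2)/\varepsilon$. The trajectory

$$x_4=\frac{\rho x_2+\varepsilon x_3}{\rho+\varepsilon}\qquad\text{has}\qquad\gamma x_4=\frac{\rho e+\varepsilon e_0}{\rho+\varepsilon}\in S.$$

The arcs $x_2,x_3$ are uniformly bounded, so $\|x_4-x_2\|\le c\varepsilon$. This proves (i).

*Step* 3 ((ii) *implies a relative interior condition*). Assume (ii). Let $U_0$ now be the smallest face of $U$ that contains, a.e., the control of each feasible arc. We again claim that $S\cap\operatorname{ri}R_0\ne\emptyset$.

Otherwise take $q$ as in (14). Every feasible control maximizes $\langle q(t),\cdot\rangle$ on $U_0$ a.e. Call two vertices $a,a'$ of $U_0$ equivalent if $\langle q(\cdot),a-a'\rangle\equiv0$. By (14), there are at least two classes. By analyticity, outside a finite set of instants the maximizing face is locally constant and is the convex hull of one class.

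By minimality of $U_0$, this class changes at some $t_0\in(0,T)$. The faces on the two sides of $t_0$ have no common vertex, so they are disjoint. Reflect the control of $z$ about $t_0$ on $[t_0-\delta,t_0+\delta]$, keeping the initial point. The integral of the control over this interval is unchanged, but its values now lie in the wrong face. The resulting trajectories $x_\delta$ tend to $z$ and satisfy

$$h(x_\delta)=O(\delta^2),\qquad\operatorname{dist}(x_\delta,G)\ge c\delta.\tag{15}$$

This contradicts (ii) and proves the claim.

By convexity, there is $z_1\in G$ with $\gamma z_1\in\operatorname{ri}R_0$, so close to $z$ that the estimate in (ii) holds near $z_1$. For each multiplier $q$, the form $\ell_q$ attains its maximum on $R_0$ at $\gamma z_1$. It is therefore constant on $R_0$. Hence $U_0\subset U_q(t)$ for almost every $t$, and by continuity for every $t$. If $U_0=U$, this proves (iii).

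*Step* 4 (*a multiplier that exposes $U_0$*). Suppose $U_0\ne U$ and fix $a_0\in U_0$. Let $W$ be the subspace parallel to $R_0$. It contains all pairs $(x_0,e^{AT}x_0)$ and all vectors $(0,e^{A(T-t)}(a-a_0))$ with $a\in U_0$. Consider the polyhedral cone and the compact convex set

$$Q=W+\mathbb R_+(S-\gamma z_1),$$

$$D=\operatorname{co}\{(0,e^{A(T-t)}(a-a_0)):t\in[0,T],\ a\notin U_0\text{ a vertex of }U\}.$$

We show that they are disjoint. Otherwise, for some finite convex combination,

$$\sum_j\beta_j(0,e^{A(T-t_j)}(a_j-a_0))=w+e,\qquad w\in W,\quad e\in\mathbb R_+(S-\gamma z_1).$$

Choose disjoint intervals $J_j\subset[0,T]$ of lengths $\beta_j\delta$, lying within $O(\delta)$ of $t_j$. Replace the control of $z_1$ by $a_j$ on $J_j$. Since the old control lies in $U_0$, the new trajectory $z_\delta$ satisfies

$$\gamma z_\delta=\gamma z_1+\delta e+w_\delta+O(\delta^2),\qquad w_\delta\in W,\quad|w_\delta|=O(\delta).$$

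For a sufficiently large fixed $\lambda$, the point $\gamma z_1-w_\delta/(\lambda\delta)$ belongs to $R_0$. Let $y_\delta$ be a trajectory with these endpoints, and put

$$x_\delta=\frac{z_\delta+\lambda\delta y_\delta}{1+\lambda\delta}.$$

Then $x_\delta\to z_1$. Its endpoint pair is within $O(\delta^2)$ of $\gamma z_1+\delta e/(1+\lambda\delta)$, which belongs to $S$ for small $\delta$. On $\bigcup_jJ_j$, a set of measure $\delta$, its control stays a fixed distance away from $U_0$. Thus (15) holds again, a contradiction.

Strict separation now gives a linear form that is nonnegative on $Q$ and negative on $D$. It vanishes on $W$, so it equals some $\ell_p$, and $U_p(t)=U_0$ for every $t$. At $\gamma z_1$ this form is maximal on $R$ and minimal on $S$. Hence $p$ is a multiplier. Together with Step 3, this gives $U_*(t)=U_0$ for all $t$. ∎

## 6. Appendix.

• *Proof of Lemma* 2.2. Triangulate $\operatorname{co}U$ so that $U$ is a subcomplex [17, Chapter 2]. Let $v_i$ be the vertices of the triangulation and $\beta_i$ the barycentric coordinates, which are Lipschitzian on $\operatorname{co}U$. For $u\in U$ and $\tilde u\in\operatorname{co}U$, set

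$$m_i=\min(\beta_i(u),\beta_i(\tilde u)),\qquad\nu_0=\sum_im_i,\qquad a_0=\nu_0^{-1}\sum_im_iv_i,$$

with $a_0=u$ if $\nu_0=0$. Then $1-\nu_0\le c|u-\tilde u|$. The point $a_0$ lies in the smallest simplex containing $u$, hence in $U$, and

$$\nu_0|a_0-u|=\Big|\sum_i(\beta_i(u)-m_i)(v_i-u)\Big|\le(1-\nu_0)\operatorname{diam}U.$$

Express each $v_i$ as a fixed convex combination of the vertices $a_1,\dots,a_N$ of $\operatorname{co}U$, all of which belong to $U$. Substitute these expressions in $\tilde u=\nu_0a_0+\sum_i(\beta_i(\tilde u)-m_i)v_i$. This gives a convex combination, measurable in $(u,\tilde u)$, such that

$$\tilde u=\sum_{j=0}^N\nu_ja_j,\qquad\sum_{j=0}^N\nu_j|a_j-u|\le c|\tilde u-u|.$$

Apply this construction at each $t$ to the controls $u,\tilde u$ of $x,\tilde x$. Lyapunov's theorem, in the form given in [7], states that for integrable vector functions $\Phi_j$ there is a measurable partition $(I_j)$ of $[0,T]$ with $\sum_j\int_{I_j}\Phi_j=\sum_j\int\nu_j\Phi_j$ (see also [8] for its use in control). Take

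$$\Phi_j(t)=\big(e^{A(T-t)}a_j(t),\,|a_j(t)-u(t)|\big)$$

and put $u'=a_j$ on $I_j$. Then $u'(t)\in U$, $Eu'=E\tilde u$, and $\|u'-u\|_1\le c\|\tilde u-u\|_1$. The trajectory with initial point $\tilde x(0)$ and control $u'$ has the required properties. ∎

• *Proof of Remark* 3.1. The function $H(x,p)=\max_{v\in F(x)}\langle p,v\rangle$ is finite and concave in $x$. The sum $H(\cdot,p)+H(\cdot,-p)$ is concave and nonnegative on $\mathbb R^n$, hence constant. Therefore $H(\cdot,p)$ is affine, say

$$H(x,p)=H(0,p)+\langle g(p),x\rangle.$$

The function $\langle g(p),x\rangle=\lim_{\lambda\to\infty}H(\lambda x,p)/\lambda$ is sublinear in $p$. The same holds with $-x$ in place of $x$, so it is linear in $p$. Thus $g(p)=A^*p$ for some matrix $A$, and $F(x)=Ax+F(0)$. ∎
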